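# The Price of Item Mixture: Sharp Ranking Rates under Uniform Bradley–Terry Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Item Mixture (IMix) trains a recommender on mixtures of item pairs. Its published guarantee is an upper bound for a second-order approximation of its loss. We determine, up to constants, the ranking error obtained by minimizing the exact loss, in the form where the partner pair is drawn without regard to its label.

There are $n$ items with free scores and $m$ uniformly random comparisons, where $n\le m\le n^2$. Labels follow a Bradley–Terry model with equally spaced skills and noise level $\nu\in[0,1]$. For a normalized mixing law with bounded second moment and strength $\kappa$, the expected fraction of misordered pairs is

$$\Theta\Big(\frac nm+\sqrt{(\nu+\sqrt\kappa)\,\frac nm}\Big).$$

No algorithm beats the value of this expression at $\kappa=0$ by more than a constant factor. Mixing of strength $\kappa$ therefore costs as much as label noise of level $\sqrt\kappa$. On noiseless data, any fixed positive strength slows the rate from $n/m$ to $\sqrt{n/m}$.

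## 1 Introduction

Recommenders based on graph convolution are commonly trained with the pairwise logistic loss, known as BPR [2]. Deng, Lian, Wu and Chen [1] proved generalization bounds for these models and introduced IMix. This variant of Mixup [3] blends the embeddings of two item pairs belonging to one user.

Their analysis has two parts. Lemma 4 of [1] approximates the IMix loss by the BPR loss plus a quadratic penalty. Remark 3 of [1] bounds the generalization gap of the class with small penalty, under a retentiveness assumption. The bound has order $\sqrt{\operatorname{rank}(\Sigma)/|D_i|}$, where $\Sigma$ is the second-moment matrix of item differences and $D_i$ is the set of training pairs.

This leaves two questions. Could a better analysis give IMix a rate faster than the square root, at least on clean data? Could it show that IMix ranks better than BPR? We answer both negatively in a basic model of pairwise preferences, with free item scores, uniformly sampled pairs and equally spaced Bradley–Terry skills. Our contributions are as follows.

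- We prove matching upper and lower bounds on the ranking error of IMix. They contain no logarithmic factors and are uniform in the noise level, the mixing strength and the sample size $n\le m\le n^2$.
- Whenever the rate exceeds $n/m$ by a large constant factor, the lower bound holds for all minimizers simultaneously. It describes the trained ranking itself, so no sharper analysis can avoid it.
- We find how much mixing is affordable. In this model, IMix is rate-optimal exactly when $\kappa=O((\nu+n/m)^2)$.

## 2 Preliminaries

### 2.1 Problem Setup

**Data.** Let $n\ge2$ and $n\le m\le n^2$. A user has an unknown order on the items $[n]$. For the analysis we name the items by their true ranks, with larger being better.

A comparison $(i,j,y)$ has $i,j$ independent and uniform on $[n]$, and a label $y\in\{\pm1\}$ with

$$\mathbb E[y\mid i,j]=\tau(i-j),\qquad \tau(k)=\tanh\frac{k}{2n\nu}.$$

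This is the Bradley–Terry model with skills $i/(n\nu)$. We allow $\nu\in[0,1]$, and set $\tau=\operatorname{sgn}$ when $\nu=0$.

Let $P$ be the law of one comparison. We observe $m$ independent comparisons. As in [1], the training set is made symmetric by adding $(j,i,-y)$ for each $(i,j,y)$. Let $P_m$ be the empirical distribution of these $2m$ triples.

**Model.** The score vector $s=(e_u^\top e_i)_{i\in[n]}$ is unrestricted, up to an irrelevant additive constant. This is the case when the user embedding is free and the item embeddings are affinely independent, so that $\operatorname{rank}(\Sigma)=n-1$. The training problem then separates over users, and it suffices to consider one.

**Loss.** Put $\ell(x)=\log(1+e^{-x})$, $\eta=s_i-s_j$ and $\eta'=s_{i'}-s_{j'}$. Scores are linear in the item embeddings, so mixing the embeddings with random weights $(a,b)$ gives the loss

$$F(s)=\mathbb E_{a,b}\iint \ell\big(y(a\eta+b\eta')\big)\,dP_m(i,j,y)\,dP_m(i',j',y').\tag{1}$$

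The partner pair is drawn from the symmetric training set without regard to its label, so it has mean zero. This is the form used in Eq. (28) and the proof of Lemma 4 of [1].

**Assumption 1.** The weights satisfy $0\le a\le1$, $b\ge0$, $a+b\ge1$, $\mathbb Ea\ge\frac12$ and $\mathbb Eb^2\le B$.

The *mixing strength* is $\kappa=\mathbb E\min(b,b^2)$. Assumption 1 covers the following cases.

- BPR is $(a,b)=(1,0)$, with $\kappa=0$.
- Convex mixing is $(a,b)=(\lambda,1-\lambda)$ with $\lambda\in[0,1]$ and $\mathbb E\lambda\ge\frac12$. The law $\mathrm{Beta}(\frac12,\frac12)$ chosen in [1] gives $\kappa=\frac38$.
- Rescaled mixing is $(a,b)=(1,(1-\lambda)/\lambda)$. It is covered whenever the coefficient $\mathbb E[(1-\lambda)^2/\lambda^2]$ in Lemma 4 of [1] is finite.
- Mixup with interpolated labels takes $(a,b)=(\lambda,1-\lambda)$ with probability $\lambda$, and $(1-\lambda,\lambda)$ otherwise (compare [4, 5]). Here $\kappa=\mathbb E\lambda(1-\lambda)$.

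The infimum of $F$ need not be attained. A *solution* is any $s$ with $F(s)\le\inf F+(n/m)^2$, together with any permutation $\pi$ that ranks its entries in increasing order. Its *ranking error* is

$$K(\pi)=n^{-2}\,\#\{(i,j):(i-j)(\pi_i-\pi_j)<0\}.$$

### 2.2 Notations

For a vector or matrix, $\|\cdot\|$ denotes the **mean** absolute entry. The constant $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $B$. Table 1 collects the other symbols.

Table 1: Recurring symbols.

| Symbol | Definition |
|---|---|
| $D$ | $m/n$ |
| $w$ | $1/D+\nu+\sqrt\kappa$, the effective noise level |
| $\varepsilon$, $\Lambda$ | $\sqrt{w/D}$ and $\sqrt{wD}$ |
| $\gamma$ | $\mathbb Ea/\mathbb E(a+b)$ |
| $H(i,j)$ | $1$ if $j\le i$, and $-1$ otherwise |
| $t_i$ | $\frac\gamma n\sum_j\tau(i-j)$ |
| $\Delta(\pi)$ | $n^{-2}\sum_i\lvert\pi_i-i\rvert$ |

We have $1/n\le1/D\le\varepsilon\le w\lesssim1$ and $\varepsilon=w/\Lambda=\Lambda/D$. The Diaconis–Graham inequality [13] states that $K/2\le\Delta\le K$.

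## 3 Ranking Error of Item Mixture

### 3.1 Main Results

All statements assume the setup of Section 2.1, including Assumption 1. The proofs are in the appendices.

We first write optimality for (1) as a balance condition at each item. Given $s$, define

$$g(x)=\frac{\mathbb E_{a,b}\int\big[a\tanh\frac{ax+b\eta'}2+b\tanh\frac{bx+a\eta'}2\big]dP_m}{\mathbb E(a+b)},\qquad M(i,j)=g(s_i-s_j).$$

The function $g$ depends on $s$ and on the data. It is always odd, nondecreasing, bounded by $1$ and $C$-Lipschitz.

**Lemma 1 (Balance condition).**

(a) Every $s$ satisfies $P_m[1-yM]\le2F(s)+2\mathbb Eb$.

(b) Every solution satisfies $|P_m[\xi_i(\gamma y-M)]|\lesssim1/D$ for all $\xi\in[-1,1]^n$.

(c) $\mathbb E\inf F\lesssim w$.

To handle the data-dependent $g$, we work over a larger class. Call a matrix in $[-1,1]^{n\times n}$ *ordered* if any two of its rows are comparable entrywise. Both $M$ and $H$ are ordered.

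**Lemma 2 (Local deviation bound).** With probability at least $1-Ce^{-n}$, all ordered $M,M'$ and all functions $\xi(i,y)\in[-1,1]$ satisfy

$$|(P_m-P)[\xi(M-M')]|\lesssim\frac{(\delta R)^{1/4}}{\sqrt D},\qquad |(P_m-P)[\xi(\gamma y-H)]|\lesssim\varepsilon,$$

where $\delta=\|M-M'\|+1/D$ and $R=\|M-H\|+\|M'-H\|+1/D$.

These lemmas lead to bounds in both directions.

**Proposition 1 (Upper bound).** We have $\mathbb E\sup K(\pi)\lesssim\varepsilon$, where the supremum is over all solutions.

**Proposition 2 (Lower bound for every solution).** There are $c,\Lambda_0>0$, depending only on $B$, with the following property. If $\Lambda\ge\Lambda_0$, then with probability at least $0.9$ every solution has $K(\pi)\ge c\varepsilon$.

**Proposition 3 (Baseline).** If the true order is uniformly random, every ranking algorithm has $\mathbb EK\gtrsim n/m+\sqrt{\nu n/m}$.

Together they determine the rate.

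**Theorem 1 (Ranking error of IMix).** In the setup of Section 2.1, let the true order be uniformly random. Every rule that outputs a solution of (1) satisfies

$$\mathbb EK\asymp\frac nm+\sqrt{\frac{\nu n}m}+\kappa^{1/4}\sqrt{\frac nm}.$$

### 3.2 Discussion

**The Role of Sample Size.** For fixed $\kappa>0$, the error has order $\sqrt{n/m}$ even without noise. This is the order $\sqrt{\operatorname{rank}(\Sigma)/|D_i|}$ of Remark 3 of [1]. That remark concerns a gap in surrogate loss, and Theorem 1 does not contradict it. The theorem shows that no analysis can give IMix a better order for ranking error.

On the same noiseless data, BPR has error of order $n/m$. At $m=n^2$, the average item is displaced by $\Theta(1)$ positions under BPR and by $\Theta(\sqrt n)$ positions under IMix.

**The Role of Mixing Strength.** Comparing Theorem 1 with Proposition 3, IMix is rate-optimal if and only if $\sqrt\kappa=O(\nu+n/m)$. For Mixup with interpolated labels and $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$, $\alpha\le1$, we have $\kappa=\alpha/(4\alpha+2)$. On noiseless data, $\alpha$ must therefore be $O((n/m)^2)$.

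Here is an informal reason for the exponent. Scores spread over a range $\Gamma$ incur logistic loss about $1/\Gamma$ and a mixing penalty about $\kappa\Gamma$. Training stops at $\Gamma\approx\kappa^{-1/2}$, so items within $n\sqrt\kappa$ ranks of each other are treated as near ties. An item then moves up merely because it met more slightly weaker opponents than slightly stronger ones. Appendix D measures this imbalance.

**Scope.** Theorem 1 does not cover low-dimensional embeddings, weight decay or early stopping, so it does not dispute the experiments of [1]. It also does not cover the variant that orients the partner pair to agree with the label. Proposition 3 does apply to all these procedures. On our data, none of them improves on BPR by more than a constant factor.

## 4 Related Work

**Theory of Mixup.** Zhang et al. [4] and Carratino et al. [5] interpret Mixup as regularization, and the guarantee in [1] follows the approach of [4]. Chidambaram et al. [6] give datasets that Mixup fails to fit. The idea that Mixup introduces label noise appears in Liu et al. [7].

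The closest result on sample complexity is by Oh and Yun [8]. For two Gaussian classes, they show that Mixup removes an exponential dependence on separability. Theorem 1 finds the opposite effect for ranking, where the relative cost of mixing is greatest on separable data. It also gives matching bounds in dimension, sample size and mixing strength.

**Ranking from Comparisons.** Chen, Gao and Zhang [9] determine the minimax Kendall error in the Bradley–Terry model. Their polynomial regime is $\sqrt{\nu n/m}$ in our notation, and their algorithm uses repeated comparisons of each observed pair. Mao, Weed and Rigollet [10] obtain the rate $n/m$ for noisy sorting, and remove a logarithm by using the local entropy of permutations. Lemma 2 applies their localization idea to permuted monotone matrices, a class studied by Shah et al. [11]. Square-root upper bounds for counting wins go back at least to Wauthier et al. [12].

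We regard Proposition 3 and the case $\kappa=0$ as baselines. The new content is the dependence on $\kappa$, and above all Proposition 2. When mixing dominates, that bound exceeds the minimax rate, so it cannot follow from an information-theoretic argument.

## 5 Conclusion

For free scores and uniform comparisons with equally spaced skills, the loss (1) has the same rate as unmixed training at noise level $\nu+\sqrt\kappa$. A proof that IMix improves the rate of ranking must therefore use structure absent from this model. Low-dimensional embeddings shared among users are a natural next case.

## A Proof of Lemma 1

We begin with four facts used throughout the appendices.

**Noise.** Splitting at $b=1$ gives $\mathbb Eb\le\sqrt\kappa+\kappa\lesssim w$. Also $\gamma\gtrsim1$ and $1-\gamma\le\mathbb Eb$. Each value $|i-j|=k\ge1$ has probability at most $2/n$, and its label disagrees with $H$ with probability at most $e^{-k/(n\nu)}$. Hence $P(y\ne H)\le1/n+2\nu$, and

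$$P|y-H|+P|\gamma y-H|\lesssim w.\tag{2}$$

**Spacing.** Telescoping gives $t_{i+1}-t_i=\frac\gamma n[\tau(i)+\tau(n-i)]$. Since $\nu\le1$ and $\max(i,n-i)\ge n/2$,

$$1/n\lesssim t_{i+1}-t_i\le2/n.\tag{3}$$

**Sorting.** Suppose that $x_i$ is a nondecreasing function of $\pi_i$ and that $z$ is nondecreasing. The sorted matching minimizes the $\ell_1$ distance, so

$$\sum_i|x_i-z_{\pi_i}|\le\sum_i|x_i-z_i|,\qquad \sum_i|z_{\pi_i}-z_i|\le2\sum_i|x_i-z_i|.\tag{4}$$

**Bernstein's inequality.** Take at most $m$ independent variables bounded by $2$, with second moments at most $v$. With probability at least $1-2e^{-x}$, their sum is within $C(\sqrt{mvx}+x)$ of its mean. Apply this to the average of $f$ over the two orientations of a comparison. For $|f|\le2$, with the same probability,

$$|(P_m-P)f|\lesssim\sqrt{xP|f|/m}+x/m.\tag{5}$$

*Proof of Lemma 1.* **Step 1: Part (a).** In $1-yM$, bound the term with coefficient $a$ using $a\le1$ and $1-\tanh(x/2)\le2\ell(x)$. The term with coefficient $b$ is at most $2b$. Now integrate and use $\mathbb E(a+b)\ge1$.

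**Step 2: Part (b).** Let $\Phi(x)=\log(2\cosh(x/2))$, so that $\ell(yx)=\Phi(x)-yx/2$. Since $\eta'$ has mean zero,

$$F(s)=\mathbb E\iint\Phi(a\eta+b\eta')\,dP_m\,dP_m-\tfrac12\mathbb Ea\cdot P_m[y\eta].$$

Differentiate along $\xi$, and exchange the two comparisons in the term arising from $\eta'$. The derivative is

$$\tfrac12\mathbb E(a+b)\,P_m[(\xi_i-\xi_j)(M-\gamma y)]=\mathbb E(a+b)\,P_m[\xi_i(M-\gamma y)],$$

because reversing a triple changes the sign of $M-\gamma y$.

As $\Phi''\le\frac14$, the second derivative along $\xi$ is everywhere at most $L=\mathbb E(a+b)^2\lesssim1$. The square of the first derivative is therefore at most $2L(F(s)-\inf F)\le2L/D^2$.

**Step 3: Part (c).** Take $s_i=i/(nw)$, so that $|\eta'|\le1/w$. Since $\ell$ is decreasing and $1$-Lipschitz,

$$\ell(y(a\eta+b\eta'))\le\ell(a|\eta|-b/w)+2|\eta|\mathbf 1[y\eta<0].$$

The last term has mean at most $\frac4{n^2w}\sum_{k\ge1}ke^{-k/(n\nu)}\le4\nu^2/w$.

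For the first term, fix $(a,b)$. If $b\le\frac12$, then $a\ge\frac12$, and its mean is at most

$$\frac{\ell(-b/w)}n+2\int_0^\infty\ell\Big(\frac{u/2-b}w\Big)du\lesssim w+\frac{b^2}w.$$

If $b>\frac12$, the term is at most $1+b/w\lesssim\min(b,b^2)/w$. Hence $\mathbb EF(s)\lesssim w+(\nu^2+\kappa)/w\lesssim w$. ∎

## B Proof of Lemma 2

The argument has two parts.

- Reduce to sign matrices and count brackets near $H$ (Steps 1 and 2).
- Chain the brackets up to the distance between the two matrices (Step 3).

*Proof.* By convexity it suffices to treat the $4^n$ sign-valued functions $\xi$. The second inequality then follows from (2), from (5) with $x=Cn$, and from a union bound.

**Step 1: Level sets.** For $v$ uniform on $(-1,1)$, let $M_v=2\cdot\mathbf 1[M>v]-1$. This is an ordered sign matrix, and

$$\mathbb E_vM_v=M,\qquad \mathbb E_v\|M_v-M'_v\|=\|M-M'\|,\qquad H_v=H.\tag{6}$$

The function $(\delta R)^{1/4}$ is jointly concave. By Jensen's inequality, it suffices to treat sign matrices.

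**Step 2: Brackets.** Put $\delta_l=2^l/D$. Let $M$ be an ordered sign matrix with $\|M-H\|\le\delta_p$, and let $r_i$ count the positive entries in row $i$. The positive sets of the rows are nested. So there is a permutation $\sigma$ such that $M(i,j)=1$ exactly when $\sigma_j\le r_i$.

Let $x_j=1+\#\{i:M(i,j)=-1\}$. Comparing with $H$, both $\sum_i|r_i-i|$ and $\sum_j|x_j-j|$ are at most $\delta_pn^2/2$. Since $x_j$ is nondecreasing in $\sigma_j$, (4) gives $\sum_j|\sigma_j-j|\le\delta_pn^2$.

For $0\le l\le p$, set $k=\lfloor n\delta_l\rfloor\ge n\delta_l/2$. Define sign matrices by

$$M_l^-(i,j)=1\iff\lceil\sigma_j/k\rceil<\lceil r_i/k\rceil,\qquad M_l^+(i,j)=1\iff\lceil\sigma_j/k\rceil\le\lceil r_i/k\rceil.$$

Then $M_l^-\le M\le M_l^+$. The two brackets differ in at most $k$ entries of each row, so $\|M_l^+-M_l^-\|\le2\delta_l$.

The brackets are determined by the $2n$ integers $\lceil r_i/k\rceil-\lceil i/k\rceil$ and $\lceil\sigma_j/k\rceil-\lceil j/k\rceil$. The absolute values of these integers sum to at most $5n2^{p-l}$. Thus the number of possible pairs of brackets is at most

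$$4^n\binom{5n2^{p-l}+2n}{2n}\le e^{Cn(p-l+1)}.$$

**Step 3: Chaining.** Fix $l\le p\le\log_2(10n)$. Consider all differences $E$ of two bracket matrices of levels $l$ or $\min(l+1,p)$ that satisfy $\|E\|\le6\delta_l$. Apply (5) with $x$ a large multiple of $n(p-l+1)$, and take a union bound over $E,\xi,l,p$. With probability at least $1-Ce^{-n}$, all of them satisfy

$$|(P_m-P)[\xi E]|\lesssim(p-l+1)\sqrt{\delta_l/D}.\tag{7}$$

Given $M,M'$, let $p$ and $q\le p$ be the least indices with $\delta_p\ge R$ and $\delta_q\ge\delta$. Write

$$M=(M-M_0^-)+\sum_{l<q}(M_l^--M_{l+1}^-)+M_q^-,$$

and decompose $M'$ in the same way. Bound (7) applies to each term of the sums, and to the difference of the two final terms. For the first term, (7) with $\xi=1$ gives

$$|(P_m-P)[\xi(M-M_0^-)]|\le(P_m+P)[M_0^+-M_0^-]\lesssim(p+1)\sqrt{\delta_0/D}.$$

The total is at most

$$C\sum_{l\le q}(p-l+1)\sqrt{\delta_l/D}\lesssim2^{(p-q)/4}\sqrt{\delta_q/D}\lesssim(\delta R)^{1/4}/\sqrt D.\qquad∎$$

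## C Proof of Proposition 1

*Proof.* Work on the event of Lemma 2. Put $w_*=w+\inf F$, and take any solution.

**Step 1: The matrix $M$ is close to $H$.** Since $|y-M|=1-yM$,

$$\|M-H\|\le P[1-yM]+P[1-yH]=P[y(H-M)]+2P|y-H|.$$

Lemma 1(a) gives $P_m[y(H-M)]\le P_m[1-yM]\lesssim w_*$. Let $x=\|M-H\|+1/D$. By (2) and Lemma 2 with $M'=H$ and $\xi=y$, we have $x\lesssim w_*+\sqrt{x/D}$. Therefore

$$\|M-H\|\lesssim w_*.\tag{8}$$

**Step 2: Row means.** Let $G_i=\frac1n\sum_jM(i,j)$ and $\xi_i=\operatorname{sgn}(t_i-G_i)$. Then $\|G-t\|=P[\xi_i(\gamma y-M)]$. Lemma 1(b) bounds the empirical version of this quantity. Lemma 2 bounds the deviations of its two parts $\gamma y-H$ and $H-M$. With (8), this yields

$$\|G-t\|\lesssim\sqrt{w_*/D}.\tag{9}$$

**Step 3: Sorting.** The mean $G_i$ is nondecreasing in $\pi_i$. By (3) and (4),

$$K(\pi)\le2\Delta(\pi)\lesssim\|G-t\|\lesssim\sqrt{w_*/D}.\tag{10}$$

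Take expectations, using Lemma 1(c) and Jensen's inequality. The exceptional event contributes at most $Ce^{-n}\lesssim\varepsilon$. ∎

## D Proof of Proposition 2

We test the balance condition against a vector that records each item's record against nearby opponents. The proof needs three lemmas.

- Mixing keeps the middle scores in a short interval (Lemma D.1).
- A ranking with small error barely changes the row means (Lemma D.2).
- When the fitted matrix is small near the diagonal, the test vector detects a sampling fluctuation of order $\varepsilon$ (Lemma D.3).

We will choose a small constant $c_0\le1$, then a large constant $T$, and finally $\Lambda_0$. Implicit constants do not depend on these choices. Note that $n\ge D\gtrsim\Lambda^2$, so $n$ and $D$ are large.

Let $\mathcal E$ be the event that Lemma 2 holds and $\inf F\le Cw$. By Lemma 1(c) and Markov's inequality, we can arrange that $\Pr(\mathcal E)\ge0.98$. On $\mathcal E$, (8)–(10) show that every solution has

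$$F(s)+\|M-H\|\lesssim w,\qquad\|G-t\|+K(\pi)\lesssim\varepsilon.\tag{11}$$

Let $S_1\le\dots\le S_n$ be the sorted scores, so that $s_i=S_{\pi_i}$.

### D.1 The Range of the Scores

**Lemma D.1.** Suppose $\sqrt\kappa\ge w/3$ and $\Lambda$ is large. On $\mathcal E$, every solution has $\Gamma:=S_{\lceil5n/6\rceil}-S_{\lfloor n/6\rfloor}\lesssim1/w$.

*Proof.* Assume $\Gamma>0$. For $\theta\ge0$, put $p(\theta)=P(|\eta|\le\theta)$.

The indicator of $|\eta|\le\theta$ is half the difference of the ordered sign matrices with positive sets $\{\eta\ge-\theta\}$ and $\{\eta>\theta\}$. Each of these differs from $H$ only where $|\eta|\le\theta$ or the pair is misordered. Lemma 2 and (11) give

$$|P_m(|\eta|\le\theta)-p(\theta)|\lesssim\sqrt{(p(\theta)+\varepsilon)/D}.\tag{12}$$

In particular, $P_m(|\eta|\le\theta)\ge p(\theta)/2-C\varepsilon$.

Pairs joining the lowest and highest sixths of the scores give $P(|\eta|>\Gamma/2)\ge1/25$. By (12) and symmetry, each of the events $\eta'>\Gamma/2$ and $\eta'<-\Gamma/2$ has $P_m$-probability at least $1/100$.

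Fix $(a,b)$ with $b>0$, and put $\beta=\min(b,1)$. At least $2n/3$ scores lie in an interval of length $\Gamma$. Divide it into at most $5/\beta$ intervals of length at most $\beta\Gamma/4$. By Cauchy–Schwarz,

$$p(\beta\Gamma/4)\ge\tfrac49\cdot\tfrac\beta5\ge\tfrac\beta{12}.$$

If $|\eta|\le\beta\Gamma/4$ and $y\eta'<-\Gamma/2$, the loss is at least $b\Gamma/4$, because $\ell(x)\ge-x$. Since $\mathbb E[b\beta]=\kappa$,

$$F(s)\ge\frac\Gamma{400}\Big(\frac\kappa{24}-C\varepsilon\,\mathbb Eb\Big).$$

Finally, $\varepsilon\mathbb Eb\lesssim w^2/\Lambda\le9\kappa/\Lambda$. For large $\Lambda$ we obtain $F(s)\gtrsim\Gamma w^2$, and (11) gives the claim. ∎

### D.2 A Deterministic Crossing Inequality

For a nondecreasing vector $u$, write $Q_u(v)=\#\{i:u_i\le v\}$. Then $\int|Q_u-Q_t|\,dv=n\|u-t\|$.

**Lemma D.2.** Let $u$ be nondecreasing with entries in $[t_1,t_n]$. For every permutation $\pi$ and every $T\ge1$,

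$$\frac1n\sum_i|u_{\pi_i}-u_i|\le6T\Delta(\pi)+\frac2T\|u-t\|.$$

*Proof.* For $r\in\mathbb Z$, let $c(r)=\#\{i\le r:\pi_i>r\}$. This function is $1$-Lipschitz, and

$$\sum_rc(r)=\frac{n^2\Delta}2,\qquad\sum_i|u_{\pi_i}-u_i|=2\int_{t_1}^{t_n}c(Q_u(v))\,dv.$$

Define $c^*(r)=\max_{r'}\{c(r')-|r-r'|/T\}$. We claim that $\sum_rc^*(r)\le3T\sum_rc(r)$.

Suppose $c^*(r)>z\ge0$. Then some $r'$ has $|r-r'|<T(c(r')-z)$. Consider the maximal run of consecutive integers containing $r'$ on which $c>z$. By the Lipschitz property it has at least $c(r')-z$ elements. So the distance from $r$ to this run is at most $T$ times the size of the run. It follows that $\#\{c^*>z\}\le(2T+1)\#\{c>z\}$, and integrating over $z$ proves the claim.

Now $c(Q_u)\le c^*(Q_t)+|Q_u-Q_t|/T$. By (3), on $[t_1,t_n)$ the function $Q_t$ takes each value on an interval of length at most $2/n$. Hence

$$\int_{t_1}^{t_n}c(Q_u)\,dv\le\frac2n\cdot3T\cdot\frac{n^2\Delta}2+\frac nT\|u-t\|.\qquad∎$$

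### D.3 The Test Vector

Set $h=\lfloor c_0wn\rfloor$ and $k=\lceil\varepsilon n\rceil$. For small $c_0$ and large $\Lambda$,

$$\Lambda\le k\le2\varepsilon n\le c_0wn/2\le h\le n/12.$$

Let $\mathcal T$ be the set of even integers in $[n/3,2n/3]$. For $i\in\mathcal T$, let $B_i$ be the set of odd $j$ with $|j-i|\le h$.

A comparison is *local to $i$* if it joins $i\in\mathcal T$ to an element of $B_i$. We then orient it with $i$ first. By parity, each comparison is local to at most one item. Let $N_i$ be the number of comparisons local to $i$. It is binomial, with mean

$$\bar N=2m|B_i|/n^2\asymp c_0\Lambda^2.$$

For $i\in\mathcal T$, let $\xi_i\in\{-1,0,1\}$ be the sign of the sum of the labels local to $i$. Set $\xi_i=0$ for all other items.

Divide $[n]$ into $J=\lceil n/k\rceil\lesssim n/\Lambda$ consecutive blocks of length $k$, the last possibly shorter. Call $M'\in[-1,1]^{n\times n}$ *coarse* if it is nondecreasing in $i$, nonincreasing in $j$, and constant on products of blocks. For such a matrix, put

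$$\chi_i=\frac1{|B_i|}\sum_{j\in B_i}|\tau(i-j)M'(i,j)|.$$

**Lemma D.3.** Fix $T\ge1$. With probability at least $0.95$, both of the following hold.

(a) Every coarse $M'$ satisfies

$$(P_m-P)[\xi_i(\gamma y-M')]\ge\frac{\sqrt{\bar N}}{2m}\sum_{i\in\mathcal T}\Big(\frac\gamma2-\chi_i\Big)-C\sqrt{\frac{w+\|M'-H\|}{D\Lambda}},$$

where $\xi$ is held fixed in the integral against $P$.

(b) Every nondecreasing $u\in[-1,1]^n$ satisfies

$$\Big|\frac1n\sum_i\xi_i(t_i-u_i)\Big|\le\frac{\|u-t\|}T+\frac{CT}n.$$

*Proof.* Let $\mathcal G$ record, for each comparison, the item to which it is local, if any. Given $\mathcal G$, the comparisons are independent. Those local to $i$ have law $P_i$, under which $j$ is uniform on $B_i$.

Since $B_i$ is symmetric about $i$, the label is a fair sign under $P_i$. Hence, given $\mathcal G$, the $\xi_i$ are independent and symmetric.

A coarse sign matrix is determined by a monotone lattice path, so there are at most $4^J$ of them. By (6), every coarse matrix is an average of coarse sign matrices. Write $f=\gamma y-M'$, and split $\xi_if$ according to whether $j\in B_i$.

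**Step 1: Mean of the local part.** The part with $j\in B_i$ contributes $\frac1{2m}\sum_{i\in\mathcal T}Z_i$, where

$$Z_i=\xi_i\Big(\sum_{e\text{ local to }i}f(e)-\bar NP_if\Big).$$

Let $\mu(N)$ be the mean absolute value of a sum of $N$ fair signs. The second and fourth moments give $\sqrt N/2\le\mu(N)\le\sqrt N$.

Given $\mathcal G$ and one comparison local to $i$ with label $y$, the mean of $\xi_i$ is $y\mu(N_i)/N_i$. Therefore

$$\mathbb E[Z_i\mid\mathcal G]=\mu(N_i)P_i[yf]\ge\sqrt{N_i}\Big(\frac\gamma2-\chi_i\Big)\ge\sqrt{\bar N}\Big(\frac\gamma2-\chi_i\Big)-\big|\sqrt{N_i}-\sqrt{\bar N}\big|.$$

The last absolute value has mean at most $\mathbb E|N_i-\bar N|/\sqrt{\bar N}\le1$. With probability $0.99$, these errors contribute at most $C/D=C\varepsilon/\Lambda$ in total.

**Step 2: Fluctuation of the local part.** We have

$$|Z_i|\le\Big|\sum_{e\text{ local to }i}(f(e)-P_if)\Big|+2|N_i-\bar N|.$$

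Given $\mathcal G$, the variables $Z_i-\mathbb E[Z_i\mid\mathcal G]$ are independent. By Hoeffding's inequality they are sub-Gaussian, with variance proxies $C(N_i+(N_i-\bar N)^2)$. The maximal inequality over the $4^J$ sign matrices, followed by Jensen's inequality, gives

$$\mathbb E\max_{M'}\frac1{2m}\Big|\sum_i\big(Z_i-\mathbb E[Z_i\mid\mathcal G]\big)\Big|\lesssim\frac{\sqrt{Jn\bar N}}m\lesssim\frac\varepsilon{\sqrt\Lambda}.$$

The sum is affine in $M'$, so this maximum covers all coarse matrices. Markov's inequality gives a bound of the same order with probability $0.99$.

**Step 3: The remaining part.** Let $\tilde f=\xi_if\,\mathbf 1[j\notin B_i]$, interpreted as zero for $i\notin\mathcal T$. It vanishes on both orientations of every local comparison.

Condition on $\mathcal G$ and on the local comparisons, which fixes $\xi$. Put $N=\sum_iN_i$. A comparison is local with probability at most $\frac12$. The other $m-N$ comparisons are therefore i.i.d. with density at most $2$ relative to $P$.

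The conditional mean of $P_m\tilde f$ is $\frac{m-N}{m-\mathbb EN}P\tilde f$. It differs from $P\tilde f$ by at most $2|N-\mathbb EN|\,P|f|/m$. By Chebyshev's inequality, $|N-\mathbb EN|\le10\sqrt m$ with probability $0.99$.

Apply Bernstein's inequality with $x=CJ$ and take a union bound. With probability $0.98$ in total, all coarse sign matrices satisfy

$$|(P_m-P)\tilde f|\lesssim\sqrt{\frac{JP|f|}m}+\frac Jm\lesssim\sqrt{\frac{w+\|M'-H\|}{D\Lambda}},$$

where we used (2). By (6) and concavity, the final bound extends to all coarse matrices. Steps 1–3 prove (a).

**Step 4: Part (b).** Let $\Xi(r)=\sum_{i\le r}\xi_i$, and define

$$V_r=\max_{0\le r'\le n}\big\{|\Xi(r')-\Xi(r)|-|r'-r|/T\big\}.$$

We have $\mathbb E[e^{\pm2\xi_i/T}\mid\mathcal G]\le e^{2/T^2}$. Apply the maximal inequality for nonnegative supermartingales, for both signs and in both directions from $r$. This gives $\Pr(V_r>x)\le4e^{-2x/T}$, so $\mathbb EV_r\le2T$.

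For every nondecreasing $u\in[-1,1]^n$,

$$\Big|\sum_i\xi_i(t_i-u_i)\Big|=\Big|\int_{-1}^1\big[\Xi(Q_u(v))-\Xi(Q_t(v))\big]dv\Big|\le\frac nT\|u-t\|+\int_{-1}^1V_{Q_t(v)}\,dv.$$

The last integral does not depend on $u$. It is at most $400T$ with probability $0.99$. ∎

### D.4 Combining the Lemmas

*Proof of Proposition 2.* The event $\mathcal E$ and the event of Lemma D.3 hold together with probability at least $0.9$. Work on their intersection, and take any solution.

**Step 1: A coarse approximation.** Let $M^\circ(i,j)=g(S_i-S_j)$, and let $G^\circ$ be its nondecreasing vector of row means. Then $M(i,j)=M^\circ(\pi_i,\pi_j)$ and $G_i=G^\circ_{\pi_i}$. By (4) and (11),

$$\|G^\circ-t\|\le\|G-t\|\lesssim\varepsilon.$$

Any two rows of $M^\circ$ are comparable, so their distance equals the difference of their means. The same holds for its columns, whose means are $-G^\circ$. Permuting first rows and then columns gives $\|M-M^\circ\|\le2\|G-G^\circ\|\lesssim\varepsilon$.

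Let $\bar\imath$ be the first index in the block of $i$, and set $M'(i,j)=M^\circ(\bar\imath,\bar\jmath)$. This matrix is coarse, and monotonicity gives $\|M'-M^\circ\|\le4k/n$. Hence $\|M-M'\|\lesssim\varepsilon$ and $\|M'-H\|\lesssim w$.

Lemma 2 is uniform in $\xi$, so it applies to the test vector:

$$|(P_m-P)[\xi_i(M'-M)]|\lesssim(\varepsilon w)^{1/4}/\sqrt D=\varepsilon\Lambda^{-1/4}.\tag{13}$$

**Step 2: The fluctuation is large.** Since $1/D=w/\Lambda^2\le w/3$, at least one of $\nu$ and $\sqrt\kappa$ is at least $w/3$.

(Case 1) If $\nu\ge w/3$, then $\chi_i\le h/(2n\nu)\le3c_0/2$.

(Case 2) If $\sqrt\kappa\ge w/3$, the Lipschitz bound on $g$ gives $\chi_i\lesssim S_{i+2h}-S_{i-2h}$. These indices lie in $[n/6,5n/6]$. Telescoping and Lemma D.1 give $\sum_{i\in\mathcal T}\chi_i\lesssim h\Gamma\lesssim c_0n$.

Fix $c_0$ so small that in both cases the average of $\chi_i$ over $\mathcal T$ is at most $\gamma/4$. Since $|\mathcal T|\gtrsim n$ and $\bar N\asymp c_0\Lambda^2$, Lemma D.3(a) yields

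$$(P_m-P)[\xi_i(\gamma y-M')]\ge c_1\varepsilon-C\varepsilon\Lambda^{-1/2},\tag{14}$$

where $c_1>0$ depends only on $B$.

**Step 3: Only ranking errors can offset it.** We have

$$P[\xi_i(\gamma y-M)]=\frac1n\sum_i\xi_i(t_i-G_i^\circ)+\frac1n\sum_{i\in\mathcal T}\xi_i(G_i^\circ-G^\circ_{\pi_i}).$$

By Lemma D.3(b), the first term is at most $C(\varepsilon/T+T\varepsilon/\Lambda)$ in absolute value.

For the second term, let $u$ be $G^\circ$ clipped to $[t_1,t_n]$. Then $\|u-t\|\lesssim\varepsilon$.

We claim that $u_r=G^\circ_r$ for $r\in[n/6,5n/6]$. If $G^\circ_r>t_n$ for such an $r$, monotonicity and (3) give $\|G^\circ-t\|\ge\frac1n\sum_{i\ge r}(t_n-t_i)\gtrsim1$. This is impossible for large $\Lambda$, since $\varepsilon\lesssim1/\Lambda$. The case $G_r^\circ<t_1$ is symmetric.

At most $6n\Delta$ items of $\mathcal T$ have $\pi_i\notin[n/6,5n/6]$, and each contributes at most $2/n$. Lemma D.2 handles the remaining items. Therefore

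$$|P[\xi_i(\gamma y-M)]|\lesssim T\Delta+\varepsilon/T+T\varepsilon/\Lambda.\tag{15}$$

**Step 4: The balance condition.** By Lemma 1(b), the left side of

$$P_m[\xi_i(\gamma y-M)]=P[\xi_i(\gamma y-M)]+(P_m-P)[\xi_i(\gamma y-M')]+(P_m-P)[\xi_i(M'-M)]$$

is at most $C\varepsilon/\Lambda$. Substituting (13)–(15) gives

$$c_1\varepsilon\le C\big(T\Delta+\varepsilon/T+T\varepsilon/\Lambda+\varepsilon\Lambda^{-1/4}\big).$$

Choose $T$ and then $\Lambda_0$ so that the last three terms contribute at most $c_1\varepsilon/2$. Then $K(\pi)\ge\Delta(\pi)\ge c_1\varepsilon/(2CT)$. ∎

## E Proofs of Proposition 3 and Theorem 1

*Proof of Proposition 3.* We use Le Cam's two-point method. Put $\varepsilon_0=1/D+\sqrt{\nu/D}$, and fix ranks $p<q$ with $x=(q-p)/n\le\varepsilon_0$.

Pair each true order with the order obtained by exchanging the items of ranks $p$ and $q$. Any output ranks these two items wrongly under exactly one of the two orders. Let $A$ be the Hellinger affinity between the two laws of a single comparison. The average of the two error probabilities is at least $A^{2m}/4$.

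Given the compared pair, let $z,z'$ be the two winning probabilities. One minus their affinity is at most $|z-z'|$. For $\nu>0$ it is also at most their symmetrized Kullback–Leibler divergence. That divergence is at most $(2x/\nu)|z-z'|$, because the logits differ by at most $2x/\nu$.

The telescoping identity behind (3) gives $\mathbb E|z-z'|\le4x/n+2/n^2\le6x/n$. Hence

$$m(1-A)\le6Dx\min(1,2x/\nu)\lesssim1,$$

where the minimum is read as $1$ when $\nu=0$.

The two laws agree on self-comparisons and on pairs that avoid the two items. So $A\ge\max\{1/n,(1-2/n)^2\}\ge\frac14$. It follows that $A^{2m}\ge e^{-4m(1-A)}\gtrsim1$.

Since $1\le n\varepsilon_0\le2n$, there are $\gtrsim n^2\varepsilon_0$ admissible pairs $(p,q)$. Summing over them gives $\mathbb EK\gtrsim\varepsilon_0$. ∎

*Proof of Theorem 1.* The stated rate has the same order as $\varepsilon$, so Proposition 1 gives the upper bound. If $\Lambda\ge\Lambda_0$, Proposition 2 gives the lower bound. Otherwise $\varepsilon=\Lambda/D\lesssim n/m$, and Proposition 3 gives it. ∎
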